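# On Parallel Quantum Hypothesis Testing and Guessing via a Tunable Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent Bayesian hypothesis tests on quantum systems when the joint decision is scored by the tunable loss of Liao *et al.* with parameter $\nu<1$. The optimal risk is governed by the measured Arimoto entropy, whose regularization also gives the exponents of guessing with quantum side information. For $1/2\le\nu<1$, we find a single-letter formula for the least amount of this entropy that a given source can add to an independent one. This yields a necessary and sufficient condition for additivity with every partner. The condition holds for two hypotheses and for qubits, which extends Arıkan's guessing theorem to these sources for moments of order at most one. In general, additivity fails for every $\nu<1$: there are sources with $N$ hypotheses for which one copy and two independent copies both have entropy $\log N+O(1)$. Finally, for pure states whose Gram matrix is within $1/100$ of the identity in operator norm, we determine the exponent of the mean number of guesses under the least favorable prior. It can differ from both bounds of Hanson *et al.* by $\frac12\log N-O(1)$.

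## I. Introduction

In a Bayesian hypothesis test, an unknown $\theta\in\Theta$ is drawn from a prior and must be identified from an observation. In the quantum version, the observation is a system in a state $\rho_\theta$, and the statistician also chooses how to measure it. When $n$ independent tests are run in parallel, the systems may be measured one at a time or together.

Wald's decision theory [1] compares such procedures through a loss function. The tunable loss of Liao *et al.* [2] scores a randomized decision and includes the log-loss ($\nu=1$) and the soft $0$-$1$ loss ($\nu=\infty$). Sypherd *et al.* [3] extended it to $\nu<1$. Kamatsuka [4] applied it to classical simple hypothesis testing and found the same Stein exponent for all $\nu\ge1$. This raises the question of where the parameter does change the asymptotic theory. The range $\nu<1$ is of special interest, since by Arıkan's theorem [5] it describes the moments of the number of guesses needed to find $\theta$.

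For parallel quantum tests, separate measurements are optimal at $\nu=1$, because accessible information is additive [6]. They are also optimal at $\nu=\infty$, because the guessing probability is multiplicative [7]. Guesswork with quantum side information corresponds to $\nu=1/2$. It was introduced by Chen *et al.* [8], and single-copy values were computed in [9], [10]. Hanson *et al.* [9] expressed its exponent as a regularized entropy and placed it between two single-letter bounds, but did not evaluate it.

Joint measurements are known to help in the zero-error exclusion of hypotheses [11], [12] and in related problems on Schmidt numbers [13], [14]. These problems correspond to the limit $\nu\to0$. Yang *et al.* [15] studied a different quantum tunable loss, in which the loss function is applied to the measurement operators.

This paper treats parallel quantum tests with $0<\nu<1$. Its contributions are the following.

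- For $1/2\le\nu<1$ and every source, we determine the least entropy that the source can add to an independent one. This characterizes the sources that are additive with every partner (Theorem 1).
- We obtain single-letter guessing exponents for two hypotheses and for qubits up to the first moment, for irreducibly covariant sources at all positive moments, and for every source at sufficiently small positive moments (Theorem 2).
- We show that joint measurements give an unbounded advantage for every $\nu<1$ (Theorem 3). The log-loss is therefore the exact threshold for additivity.
- For nearly orthonormal pure states under the least favorable prior, we evaluate the regularized guesswork exponent (Theorem 4). This class contains non-additive sources.

## II. Preliminary

All sets are finite, all Hilbert spaces are finite dimensional, and logarithms are natural. Unless stated otherwise, $0<\nu<1$. We put
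$$r:=\frac{1-\nu}{\nu},\qquad \|a\|_\nu:=\Big(\sum_\theta a_\theta^\nu\Big)^{1/\nu}\quad\text{for vectors } a\ge0 .$$
Thus $\nu\ge1/2$ means $r\le1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\rm tr}$ the trace norm. For a matrix $Z$, we write $|Z|$ for its *entrywise* modulus and $\|Z\|_{\rm abs}$ for the operator norm of $|Z|$.

### A. Tunable loss and guessing

**Definition 1** ($\nu$-loss [2], [3]). The loss of a probability distribution $\delta$ on $\Theta$, when $\theta$ is true, is
$$L_\nu(\theta,\delta):=\frac{\delta(\theta)^{-r}-1}{r}.$$

**Definition 2** (Arimoto conditional entropy). For a joint distribution $p(\theta,y)$,
$$H_\nu(\theta|Y):=\frac1r\log\sum_y\|p(\cdot,y)\|_\nu .$$

This quantity is nonincreasing in $\nu$ (see [16]).

**Proposition 1** ([2], [3]). For every vector $a\ge0$,
$$\inf_\delta\sum_\theta a_\theta\,\delta(\theta)^{-r}=\|a\|_\nu, \tag{1}$$
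where $\delta$ ranges over strictly positive distributions. Hence the minimal Bayes risk given $Y$ is $(e^{rH_\nu(\theta|Y)}-1)/r$.

**Proposition 2** (Arıkan [5]). Suppose that an observer of $Y$ tries values of $\theta$ one at a time. The least possible $r$-th moment of the number of trials lies between $(1+\log|\Theta|)^{-r}e^{rH_\nu(\theta|Y)}$ and $e^{rH_\nu(\theta|Y)}$.

### B. Quantum side information

A *source* is a family $\mathsf E=(A_\theta)_{\theta\in\Theta}$ with $A_\theta=\pi(\theta)\rho_\theta$, where $\pi$ is a prior and the $\rho_\theta$ are density operators. Its average state is $\bar A:=\sum_\theta A_\theta$. Independent sources $\mathsf E=(A_\theta)$ and $\mathsf F=(B_z)$ form the source $\mathsf E\otimes\mathsf F:=(A_\theta\otimes B_z)$.

A *measurement* is a finite family of operators $M_y\ge0$ with $\sum_yM_y=I$. It produces the distribution $p(\theta,y)=\operatorname{Tr}A_\theta M_y$.

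**Proposition 3** ([9, Thm. 1]). Consider any strategy that alternates quantum operations with classical guesses. Its number of guesses has the same distribution as that of some strategy that measures once and then guesses classically.

We write $\mathcal G_r(\mathsf E)$ for the least $r$-th moment of the number of guesses over these strategies.

## III. Parallel Hypothesis Testing via a Tunable Loss

In $n$ parallel tests, $\theta_1,\dots,\theta_n$ are drawn independently and one system is received for each. The statistician performs one measurement on all the systems and reports a distribution on $\Theta^n$, which is scored by the $\nu$-loss.

**Definition 3** (Measured Arimoto entropy). For $\Omega\ge0$, let $f_{\mathsf E}(\Omega):=\|(\operatorname{Tr}A_\theta\Omega)_\theta\|_\nu$. Define
$$S_\nu(\mathsf E):=\min_{M_y\ge0,\ \sum_yM_y=I}\ \sum_yf_{\mathsf E}(M_y),\qquad H_\nu(\mathsf E):=\frac1r\log S_\nu(\mathsf E),$$
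$$H_\nu^\infty(\mathsf E):=\lim_{n\to\infty}\frac1nH_\nu(\mathsf E^{\otimes n}).$$

Since $f_{\mathsf E\otimes\mathsf F}(\Omega\otimes\Omega')=f_{\mathsf E}(\Omega)f_{\mathsf F}(\Omega')$, the entropy $H_\nu$ is subadditive, so the limit exists. The same identity shows that the best strategy measuring one system after another, even adaptively, attains exactly $nH_\nu(\mathsf E)$.

By Propositions 1–3, the minimal Bayes risk of $n$ parallel tests is $(S_\nu(\mathsf E^{\otimes n})-1)/r$, and
$$\lim_{n\to\infty}\frac1n\log\mathcal G_r(\mathsf E^{\otimes n})=rH_\nu^\infty(\mathsf E). \tag{2}$$
The bounds of Hanson *et al.* [9, Sec. IV-B] are
$$\widetilde H_{1/2}(\mathsf E)\le H^\infty_{1/2}(\mathsf E)\le H_{1/2}(\mathsf E). \tag{3}$$
Here $\widetilde H_{1/2}(\mathsf E):=\log\max_\sigma\big(\sum_\theta\|A_\theta^{1/2}\sigma^{1/2}\|_{\rm tr}\big)^2$ is the sandwiched conditional entropy, and $\sigma$ ranges over density operators.

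Our first formula uses families of operators whose sum may exceed the identity.

**Definition 4** (Covering entropy).
$$S_\nu^+(\mathsf E):=\inf_{M_y\ge0,\ \sum_yM_y\ge I}\ \sum_yf_{\mathsf E}(M_y),\qquad H_\nu^+(\mathsf E):=\frac1r\log S_\nu^+(\mathsf E).$$

**Remark 1** (Pure states). Let $\mathsf F$ consist of linearly independent unit vectors $\psi_1,\dots,\psi_N$, with prior $\pi$ and Gram matrix $G_{zz'}=\langle\psi_z,\psi_{z'}\rangle$. On their span, define $\Psi v:=(\langle\psi_z,v\rangle)_z$. Then $\Psi$ is invertible and $\Psi\Psi^\dagger=G$. Hence $M\mapsto\Psi M\Psi^\dagger$ identifies measurements with decompositions of $G$ into positive semidefinite matrices. Moreover,
$$f_{\mathsf F}(M)=f_{\mathsf D}(\Psi M\Psi^\dagger),\qquad \mathsf D:=(\pi(z)e_ze_z^\dagger)_z, \tag{4}$$
where $(e_z)$ is the standard basis. We use two consequences.

First, suppose that $G=\sum_yg_yg_y^\dagger$ and each $g_y$ has at most $L$ nonzero entries. The corresponding measurement always leaves at most $L$ hypotheses possible, so $H_\nu(\mathsf F)\le\log L$.

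Second, at $\nu=1/2$ we have $f_{\mathsf D}(\Omega)\ge\sum_{z,z'}\sqrt{\pi(z)\pi(z')}\,|\Omega_{zz'}|$. Applying the triangle inequality to a decomposition of $G^{\otimes n}$ gives
$$H^\infty_{1/2}(\mathsf F)\ge\log\sum_{z,z'}\sqrt{\pi(z)\pi(z')}\,|G_{zz'}| . \tag{5}$$

## IV. Main Results

We first characterize additivity. We then give classes in which it holds and sources for which it fails. Last, we evaluate the exponent in a class that includes such failures.

**Theorem 1.** For $0<\nu<1$, the entropy $H_\nu^+$ is additive, and all sources satisfy
$$H_\nu(\mathsf E\otimes\mathsf F)\ge H^+_\nu(\mathsf E)+H_\nu(\mathsf F). \tag{6}$$
In particular, $H_\nu^+\le H_\nu^\infty\le H_\nu$. If $1/2\le\nu<1$, then for every source $\mathsf E$,
$$\inf_{\mathsf F}\big\{H_\nu(\mathsf E\otimes\mathsf F)-H_\nu(\mathsf F)\big\}=H_\nu^+(\mathsf E). \tag{7}$$
Thus, for $1/2\le\nu<1$, the identity $H_\nu(\mathsf E\otimes\mathsf F)=H_\nu(\mathsf E)+H_\nu(\mathsf F)$ holds for all $\mathsf F$ if and only if $H_\nu(\mathsf E)=H_\nu^+(\mathsf E)$.

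**Remark 2.** The left side of (7) is analogous to the potential capacities of Winter and Yang [17]. It involves partners of unbounded dimension, whereas the right side involves only one copy of $\mathsf E$.

*Proof.* Given in Appendix A. ∎

**Theorem 2.** Suppose that one of the following holds:

1. $\nu\ge1/2$ and $|\Theta|=2$;
2. $\nu\ge1/2$ and the $\rho_\theta$ are qubit states;
3. a finite group of unitaries acts irreducibly and permutes the family $(A_\theta)$ by conjugation;
4. $|\Theta|^r(1-\lambda)\le1$, where $\lambda$ is the least nonzero eigenvalue of $\bar A$.

Then $H_\nu^+(\mathsf E)=H_\nu(\mathsf E)$. Consequently, separate measurements minimize the Bayes risk for every $n$, and
$$\lim_{n\to\infty}\frac1n\log\mathcal G_r(\mathsf E^{\otimes n})=rH_\nu(\mathsf E).$$

**Remark 3.** Every source satisfies condition 4 for all sufficiently small $r>0$. For two hypotheses and $r=1$, the Fuchs–Caves characterization of fidelity [18] gives the exponent $\log(1+2\|A_0^{1/2}A_1^{1/2}\|_{\rm tr})$.

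*Proof.* Given in Appendix B. ∎

**Theorem 3.** For every $N\ge2$, there is a source $\mathsf F_N$ of $N$ equiprobable pure states with the following properties.

1. Its Gram matrix satisfies $\|G-I\|\le1/100$, and $|G_{zz'}|=1/(1000\sqrt N)$ for $z\ne z'$.
2. Some measurement on two independent copies always leaves at most $2N$ of the $N^2$ pairs of hypotheses possible.
3. For every $0<\nu<1$, there is a constant $C_\nu$, independent of $N$, such that
$$H_\nu(\mathsf F_N)\ge\log N-C_\nu,\qquad H_\nu(\mathsf F_N\otimes\mathsf F_N)\le\log(2N).$$

Moreover, for every $0<\nu<1$ and $\epsilon>0$, there are sources $\mathsf E_N$ with $N+1$ hypotheses such that
$$H_\nu(\mathsf E_N)\ge\tfrac12\log N-C_{\nu,\epsilon},\qquad H_\nu^\infty(\mathsf E_N)\le\epsilon .$$

**Remark 4.** Nothing similar happens for $\nu\ge1$, where the minimum of $H_\nu(\theta|Y)$ over measurements is additive. For $\nu=1$ this is in [6]. The short argument for $\nu>1$ follows the converse part of Appendix A.

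*Proof.* Given in Appendix C. ∎

**Theorem 4.** Let $\mathsf F$ consist of any number of pure states whose Gram matrix satisfies $\|G-I\|\le1/100$. Then
$$\max_\pi H^\infty_{1/2}(\mathsf F)=\log\|G\|_{\rm abs}.$$
The maximum is attained when $\sqrt\pi$ is a nonnegative top eigenvector of $|G|$. In particular, if every row of $|G|$ sums to $\Phi$, the exponent under the uniform prior is $\log\Phi$.

*Proof.* Given in Appendix D. ∎

For equiprobable pure states, the Cauchy–Schwarz inequality gives $e^{\widetilde H_{1/2}}\le\max_\sigma\sum_z\langle\psi_z,\sigma\psi_z\rangle=\|G\|$. Theorems 3 and 4 therefore show that both bounds in (3) can be far from the exponent at once.

**Corollary 1.** The sources $\mathsf F_N$ satisfy
$$\widetilde H_{1/2}(\mathsf F_N)\le\log1.01,\qquad H_{1/2}(\mathsf F_N)\ge\log N-C_{1/2},$$
$$H^\infty_{1/2}(\mathsf F_N)=\log\Big(1+\frac{N-1}{1000\sqrt N}\Big).$$

**Example 1.** Take the four BB84 states with equal priors and $\nu=1/2$. A unit vector $v$ with Bloch coordinates $(x,y,z)$ satisfies
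$$f_{\mathsf E}(vv^\dagger)=\tfrac14\Big(\sqrt{1+\sqrt{1-x^2}}+\sqrt{1+\sqrt{1-z^2}}\Big)^2 .$$
The sum in parentheses is concave in $(x^2,z^2)$. Its minimum on $x^2+z^2\le1$ is therefore $1+\sqrt2$, which both computational basis vectors attain. By Theorem 2, the guesswork exponent is $\log(3/2+\sqrt2)$. The lower bound in (3) is $\log2$.

**Example 2.** The restriction $\nu\ge1/2$ in conditions 1 and 2 of Theorem 2 is sharp. Take two equiprobable pure states with overlap $c=\sqrt2-1$, a value known from zero-error problems [12], [13]. The off-diagonal entries in each row of $G\otimes G$ sum to $2c+c^2=1$, so
$$G\otimes G=\sum_{i<j}(G\otimes G)_{ij}(e_i+e_j)(e_i+e_j)^\dagger .$$
Remark 1 and monotonicity in $\nu$ give $H_\nu^\infty=\log\sqrt2$ for all $\nu\le1/2$.

Now let $\nu<1/2$, and let $q$ be the random posterior of an optimal single-copy measurement. Then
$$S_\nu=\mathbb E\|q\|_\nu\ge\mathbb E\|q\|_{1/2}^r\ge\big(\mathbb E\|q\|_{1/2}\big)^r\ge(\sqrt2)^r .$$
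Equality in the first step makes $q$ uniform on its support, so that $\|q\|_{1/2}$ is an integer. Equality in the other two steps makes it $\sqrt2$. These are incompatible, so $H_\nu>H_\nu^\infty$.

## V. Conclusion

For parallel quantum tests, the tunable parameter determines whether joint measurements can help. They never help for $\nu\ge1$, and they can help by an unbounded amount for every $\nu<1$. For two hypotheses and for qubits, the threshold is $\nu=1/2$. In the range $1/2\le\nu<1$, the covering entropy identifies exactly the sources that are additive with every partner.

We have not found a single-letter expression for $H_\nu^\infty$ that is valid for all sources. The value of the infimum in (7) for $\nu<1/2$ also remains open.

## Appendix A: Proof of Theorem 1

The function $f=f_{\mathsf E}$ is nondecreasing and positively homogeneous. The standard inequalities for $\|\cdot\|_\nu$ give
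$$\operatorname{Tr}\bar A\Omega\le f(\Omega)\le|\Theta|^r\operatorname{Tr}\bar A\Omega, \tag{8}$$
$$f(\Omega)+f(\Omega')\le f(\Omega+\Omega')\le2^r\big(f(\Omega)+f(\Omega')\big). \tag{9}$$
Define
$$\gamma_{\mathsf E}(\Omega):=\min\Big\{\sum_yf_{\mathsf E}(\Omega_y):\ \Omega_y\ge0,\ \sum_y\Omega_y=\Omega\Big\}.$$
By (9), rank-one terms suffice. The minimum is then attained, by Carathéodory's theorem and compactness.

The function $\gamma_{\mathsf E}$ is subadditive and positively homogeneous, and
$$\gamma_{\mathsf E\otimes\mathsf F}(\Omega\otimes\Omega')\le\gamma_{\mathsf E}(\Omega)\gamma_{\mathsf F}(\Omega').$$
Also, $S_\nu(\mathsf E)=\gamma_{\mathsf E}(I)$ and $S^+_\nu(\mathsf E)=\inf_{\Omega\ge I}\gamma_{\mathsf E}(\Omega)\ge1$.

Call a Hermitian operator $Y$ *feasible* if $\operatorname{Tr}Y\Omega\le f_{\mathsf E}(\Omega)$ for all $\Omega\ge0$.

**Lemma 1.** $S_\nu(\mathsf E)$ is the maximum of $\operatorname{Tr}Y$ over feasible $Y$. Likewise, $S^+_\nu(\mathsf E)$ is the maximum over feasible $Y\ge0$.

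*Proof.* A feasible $Y$ satisfies $\operatorname{Tr}Y\Omega\le\gamma_{\mathsf E}(\Omega)$. Hence $\operatorname{Tr}Y\le S_\nu$, and $\operatorname{Tr}Y\le S_\nu^+$ if $Y\ge0$.

For the reverse inequalities, let $h$ be either $\gamma_{\mathsf E}$ or the function $\Omega\mapsto\inf_{\Omega'\ge\Omega}\gamma_{\mathsf E}(\Omega')$. In both cases $h$ is convex, homogeneous and at most $f_{\mathsf E}$. It has a subgradient $Y$ at $I$, which is an interior point of the positive cone. Homogeneity gives $\operatorname{Tr}Y=h(I)$ and $\operatorname{Tr}Y\Omega\le h(\Omega)$, so $Y$ is feasible.

In the second case $h$ is nondecreasing. For every unit vector $v$, we then have $\operatorname{Tr}Y(I-vv^\dagger)\le h(I)=\operatorname{Tr}Y$. Thus $Y\ge0$. ∎

**(Converse part).** Choose a feasible $Y\ge0$ with $\operatorname{Tr}Y=S_\nu^+(\mathsf E)$, and let $\mathsf F=(B_z)$. For $M\ge0$ on the joint system, put $M^z:=\operatorname{Tr}_2[(I\otimes B_z)M]\ge0$. Then
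$$f_{\mathsf E\otimes\mathsf F}(M)=\big\|(f_{\mathsf E}(M^z))_z\big\|_\nu\ge\big\|(\operatorname{Tr}YM^z)_z\big\|_\nu=f_{\mathsf F}\big(\operatorname{Tr}_1[(Y\otimes I)M]\big). \tag{10}$$
If $(M_y)$ is a joint measurement, the operators $\operatorname{Tr}_1[(Y\otimes I)M_y]/\operatorname{Tr}Y$ form a measurement for $\mathsf F$. Summing (10) over $y$ proves (6).

If only $\sum_yM_y\ge I$ is assumed, these operators sum to at least $I$. Hence $S_\nu^+$ is supermultiplicative. Product coverings show that it is also submultiplicative, so $H_\nu^+$ is additive.

For $\nu>1$, as in Remark 4, minimizing the entropy means maximizing $\sum_yf(M_y)$. The function $\gamma$ is then defined by a maximum and is concave. A supergradient $Y$ at $I$ satisfies $\operatorname{Tr}Y\Omega\ge f(\Omega)\ge0$, so it is automatically positive semidefinite. Inequality (10) holds in reverse, and additivity follows.

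**(Direct part).** Assume $r\le1$. We construct a partner on which every measurement must sometimes produce a very diffuse posterior. We then attach a covering for $\mathsf E$ to these costly outcomes.

The partner is built from a random sign matrix. Bandeira, Mixon and Steinerberger [19] used such matrices to bound the $\ell_1$ cost of rank-one decompositions from below. Lemmas 2 and 3 are a variant of that idea.

**Lemma 2.** For every $N\ge2$, there is a real symmetric $N\times N$ matrix $R$ with zero diagonal and off-diagonal entries $\pm1/(10\sqrt N)$ whose principal submatrices satisfy
$$\|R_J\|^2\le\frac{|J|}N\log\frac{eN}{|J|}\qquad\text{for all nonempty }J\subseteq\{1,\dots,N\}.$$
In particular, $\|R\|\le1$ and $\operatorname{Tr}R^2\ge N/200$.

*Proof.* Let $W$ be symmetric with zero diagonal and independent uniform signs above it. For a real unit vector $u$, Hoeffding's inequality gives $\Pr(|u^{\mathsf T}Wu|>s)\le2e^{-s^2/4}$.

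For $|J|=k$, the unit sphere of $\mathbb R^J$ has a $1/4$-net with at most $9^k$ points. The norm $\|W_J\|$ is at most twice the maximum of $|u^{\mathsf T}Wu|$ on this net [20, Ch. 4]. There are at most $(eN/k)^k$ sets of size $k$.

Take $s^2=25k\log(eN/k)$. The probability that $\|W_J\|>2s$ for some $J$ is at most $\sum_{k\ge1}2(9e^{-21/4})^k<1$. Choose $W$ outside this event and put $R:=W/(10\sqrt N)$. ∎

For $0<p<1$, let $\mathsf F_{N,p}$ consist of $N$ equiprobable pure states with Gram matrix $G=I+pR>0$. Let $\mathsf D$ be as in (4).

**Lemma 3.** For every $\eta>0$, there is $c_\eta>0$ such that
$$S_\nu(\mathsf F_{N,p})\ge c_\eta\,p^{2+\eta}N^r$$
for all $N\ge2$, $0<p<1$ and $0<r\le1$.

*Proof.* Put $\tau:=1/(2+\eta)<1/2$. For a unit vector $g\in\mathbb C^N$, let
$$t(g):=N^{-r}\big\|(|g_z|^2)_z\big\|_\nu .$$
We first show that
$$|\langle g,Rg\rangle|\le K_\tau\,t(g)^\tau, \tag{11}$$
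where $K_\tau$ depends only on $\tau$.

Order the coordinates by decreasing modulus. The $k$-th has squared modulus at most $t(g)N^rk^{-1-r}$. For $0\le i\le\log_2N$, put $x_i:=2^i/N$. Let $h_i$ be the restriction of $g$ to its first $\min\{2^{i+1}-1,N\}$ coordinates, and let $h_{-1}:=0$.

The vector $h_i-h_{i-1}$ has at most $2^i$ nonzero entries, all in positions $2^i$ or later. Hence
$$\|h_i-h_{i-1}\|^2\le t(g)x_i^{-r}\le t(g)/x_i .$$
Its norm is also at most one, so $\|h_i-h_{i-1}\|\le(t(g)/x_i)^\tau$.

By Lemma 2, the restriction of $R$ to the coordinates kept in $h_i$ has norm at most $\sqrt{2x_i\log(e/x_i)}$. Telescoping gives
$$|\langle g,Rg\rangle|\le\sum_i|\langle h_i-h_{i-1},R(h_i+h_{i-1})\rangle|\le2\sqrt2\,t(g)^\tau\sum_ix_i^{1/2-\tau}\sqrt{\log(e/x_i)} .$$
The $x_i$ form a geometric progression of ratio two in $(0,1]$. The last sum is therefore bounded independently of $N$, which proves (11).

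Now write an optimal decomposition as $G=N\sum_yq_yg_yg_y^\dagger$ with unit vectors $g_y$. Taking traces shows that $(q_y)$ is a probability distribution. By (4), $S_\nu(\mathsf F_{N,p})=N^r\sum_yq_yt(g_y)$. Since $\operatorname{Tr}R=0$, inequality (11) and Jensen's inequality give
$$\frac p{200}\le\frac{\operatorname{Tr}RG}N=\sum_yq_y\langle g_y,Rg_y\rangle\le K_\tau\Big(\sum_yq_yt(g_y)\Big)^\tau .$$
The lemma follows with $c_\eta=(200K_\tau)^{-(2+\eta)}$. ∎

**Lemma 4.** Let $r\le1$, $\Omega\ge I$ and $0<p<1$, with $p^2\|\Omega\|\le1$. Then
$$S_\nu(\mathsf E\otimes\mathsf F_{N,p})\le3\big(|\Theta|^r+p^2N^r\gamma_{\mathsf E}(\Omega)\big).$$

*Proof.* By the change of coordinates in Remark 1, the left side equals $\gamma_{\mathsf E\otimes\mathsf D}(I\otimes G)$. Take a decomposition $\Omega=\sum_jv_jv_j^\dagger$ attaining $\gamma_{\mathsf E}(\Omega)$, and put $u_j:=\Omega^{-1}v_j$. Then
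$$\sum_ju_jv_j^\dagger=I,\qquad\sum_ju_ju_j^\dagger=\Omega^{-1}\le I .$$
Define
$$w_{jz}:=u_j\otimes e_z+p\,v_j\otimes Re_z,\qquad \Xi:=I-\tfrac12\Omega^{-1}-\tfrac12p^2\Omega .$$
The assumptions give $0\le\Xi\le I$. Expanding the outer products yields
$$\sum_{j,z}w_{jz}w_{jz}^\dagger=\Omega^{-1}\otimes I+2p\,I\otimes R+p^2\,\Omega\otimes R^2 .$$
Therefore
$$I\otimes G=\tfrac12\sum_{j,z}w_{jz}w_{jz}^\dagger+\Xi\otimes I+\tfrac12p^2\,\Omega\otimes(I-R^2). \tag{12}$$
All three terms are positive semidefinite, and we bound their costs separately.

For the first term, we use
$$\tfrac12w_{jz}w_{jz}^\dagger\le u_ju_j^\dagger\otimes e_ze_z^\dagger+p^2\,v_jv_j^\dagger\otimes Re_ze_z^\dagger R .$$
We have $\sum_zf_{\mathsf D}(e_ze_z^\dagger)=1$. By (8),
$$\sum_jf_{\mathsf E}(u_ju_j^\dagger)\le|\Theta|^r,\qquad\sum_zf_{\mathsf D}(Re_ze_z^\dagger R)\le N^r .$$
Monotonicity and (9) then bound the cost of the first term by $2(|\Theta|^r+p^2N^r\gamma_{\mathsf E}(\Omega))$.

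The second term costs at most $\gamma_{\mathsf E}(\Xi)\gamma_{\mathsf D}(I)\le|\Theta|^r$. The third costs at most $\frac12p^2\gamma_{\mathsf E}(\Omega)N^r$, again by (8). Adding the three bounds proves the lemma. ∎

We now prove (7). Fix $\Omega\ge I$ and $\eta>0$, and put $s:=\gamma_{\mathsf E}(\Omega)\ge1$. For a given $n$, let $p:=\frac12\|\Omega\|^{-n/2}$ and choose $N\ge2$ with $p^2N^r\ge|\Theta|^{rn}$. Apply Lemma 4 to $\mathsf E^{\otimes n}$ and $\Omega^{\otimes n}$, and divide by the bound of Lemma 3:
$$\frac{S_\nu(\mathsf E^{\otimes n}\otimes\mathsf F_{N,p})}{S_\nu(\mathsf F_{N,p})}\le\frac{6p^2N^rs^n}{c_\eta p^{2+\eta}N^r}=\frac{6\cdot2^\eta}{c_\eta}\big(\|\Omega\|^{\eta/2}s\big)^n .$$
The left side is the product of the $n$ ratios $S_\nu(\mathsf E\otimes\mathsf F)/S_\nu(\mathsf F)$ with $\mathsf F=\mathsf E^{\otimes k}\otimes\mathsf F_{N,p}$ and $0\le k<n$. One of these ratios is at most their geometric mean. Hence
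$$\inf_{\mathsf F}\frac{S_\nu(\mathsf E\otimes\mathsf F)}{S_\nu(\mathsf F)}\le\Big(\frac{6\cdot2^\eta}{c_\eta}\Big)^{1/n}\|\Omega\|^{\eta/2}\gamma_{\mathsf E}(\Omega).$$
Let $n\to\infty$, then let $\eta\to0$, and finally take the infimum over $\Omega\ge I$. The right side becomes $S_\nu^+(\mathsf E)$. Together with (6), this proves (7).

The additivity criterion follows from (7) and the subadditivity of $H_\nu$. ∎

## Appendix B: Proof of Theorem 2

It suffices to prove $S_\nu^+\ge S_\nu$, since the remaining statements then follow from (6) and (2). Restricting the space to the support of $\bar A$ changes neither quantity, so we assume $\bar A>0$.

**Condition 1.** We adapt to coverings the operator Jensen argument used for measured divergences in [21]. Let $\Omega=\sum_yM_y\ge I$, and let each $\delta(y,\cdot)$ be a strictly positive distribution on $\Theta=\{0,1\}$. Define
$$Vv:=\bigoplus_yM_y^{1/2}v,\qquad U:=V\Omega^{-1},\qquad\Lambda_\theta:=\bigoplus_y\delta(y,\theta)I,\qquad W_\theta:=U^\dagger\Lambda_\theta U .$$
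Then $U^\dagger V=I$, $W_\theta>0$ and $W_0+W_1=U^\dagger U=\Omega^{-1}\le I$.

The block matrix
$$\begin{pmatrix}V^\dagger\Lambda_\theta^{-r}V&I\\ I&U^\dagger\Lambda_\theta^rU\end{pmatrix}$$
is the Gram matrix of $\Lambda_\theta^{-r/2}V$ and $\Lambda_\theta^{r/2}U$, so it is positive semidefinite. Hansen's inequality [22] states that $U^\dagger\Lambda^rU\le(U^\dagger\Lambda U)^r$ for a contraction $U$, an operator $\Lambda\ge0$ and $0<r\le1$. Taking a Schur complement therefore gives
$$\sum_y\delta(y,\theta)^{-r}M_y=V^\dagger\Lambda_\theta^{-r}V\ge(U^\dagger\Lambda_\theta^rU)^{-1}\ge W_\theta^{-r}.$$
Since $t\mapsto t^{-r}$ is operator decreasing, $W_1^{-r}\ge(I-W_0)^{-r}$. Thus
$$\sum_{y,\theta}\delta(y,\theta)^{-r}\operatorname{Tr}A_\theta M_y\ge\operatorname{Tr}A_0W_0^{-r}+\operatorname{Tr}A_1(I-W_0)^{-r}.$$
The right side is the cost of measuring in an eigenbasis of $W_0$ and reporting the eigenvalue as the probability of $\theta=0$. By (1), it is at least $S_\nu$. Taking the infimum over $\delta$ gives $\sum_yf_{\mathsf E}(M_y)\ge S_\nu$, as required.

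For the other conditions, take a feasible $Y$ with $\operatorname{Tr}Y=S_\nu$. By Lemma 1, it is enough to show that $Y$ can be chosen positive semidefinite.

**Condition 2.** The claim is immediate if $\bar A$ has rank one, so assume it has rank two. Since $2\nu\ge1$, the function
$$\|v\|_{\mathsf E}:=f_{\mathsf E}(vv^\dagger)^{1/2}=\Big(\sum_\theta\|A_\theta^{1/2}v\|^{2\nu}\Big)^{1/(2\nu)}$$
is a norm. Let $(v_yv_y^\dagger)$ be an optimal rank-one measurement. The nonnegative numbers $\|v_y\|_{\mathsf E}^2-\langle v_y,Yv_y\rangle$ sum to zero, so they all vanish.

Choose two linearly independent measurement vectors $v_1,v_2$. Rescale them so that $\|v_i\|_{\mathsf E}=1$ and $b:=\langle v_1,Yv_2\rangle\ge0$. Feasibility and the triangle inequality give
$$2+2b=\langle v_1+v_2,Y(v_1+v_2)\rangle\le\|v_1+v_2\|_{\mathsf E}^2\le4 .$$
In the basis $v_1,v_2$, the form $Y$ therefore has matrix $\begin{pmatrix}1&b\\b&1\end{pmatrix}$ with $0\le b\le1$. Hence $Y\ge0$.

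**Condition 3.** The function $f_{\mathsf E}$ is invariant under the group. Averaging $Y$ over the group preserves feasibility and the trace. By Schur's lemma, the average is a positive multiple of $I$.

**Condition 4.** By (8), the operator $Z:=|\Theta|^r\bar A-Y$ is positive semidefinite. Since $S_\nu\ge1$, its trace is at most $|\Theta|^r-1$. Hence
$$Y\ge\big(|\Theta|^r\lambda-|\Theta|^r+1\big)I\ge0 .$$
This completes the proof. ∎

## Appendix C: Proof of Theorem 3

Let $p=1/100$ and $\mathsf F_N:=\mathsf F_{N,p}$. Property 1 follows from Lemma 2. For $\nu\ge1/2$, Lemma 3 gives $H_\nu(\mathsf F_N)\ge\log N-C_\nu$. Monotonicity in $\nu$ extends this bound to $\nu<1/2$.

For commuting Hermitian contractions $Z_1$ and $Z_2$, we have the following decomposition into positive semidefinite terms:
$$I\pm Z_1Z_2=\tfrac12(Z_1\pm Z_2)^2+\tfrac12(I-Z_1^2)+\tfrac12(I-Z_2^2). \tag{13}$$
Write
$$G\otimes G=(1-2p-p^2)I+p\,(I+R)\otimes I+p\,I\otimes(I+R)+p^2(I+R\otimes R).$$
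Apply (13) to the last term with $Z_1=R\otimes I$ and $Z_2=I\otimes R$.

A positive semidefinite matrix of the form $Q\otimes I$ or $I\otimes Q$ is a sum of terms $gg^\dagger$ in which $g$ has at most $N$ nonzero entries. The only term not of this form is a multiple of $(Z_1+Z_2)^2$. This square is the sum of $gg^\dagger$ over the columns $g$ of $Z_1+Z_2$, and each column has at most $2N$ nonzero entries. Remark 1 now gives property 2 and the second inequality in property 3.

For the last statement, we may assume $\epsilon r\le1$. Put $w:=\epsilon r(2N)^{-r/2}$. Let $\mathsf E_N$ equal $\mathsf F_N$ with probability $w$. With probability $1-w$, let it produce one additional hypothesis whose state is orthogonal to all the others.

Compressing any measurement to the space of $\mathsf F_N$ shows that $S_\nu(\mathsf E_N)\ge wS_\nu(\mathsf F_N)$. This gives the stated lower bound on $H_\nu(\mathsf E_N)$.

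Given $n$ systems, first determine which of them lie in the space of $\mathsf F_N$, and then measure those in pairs. Since $S_\nu(\mathsf F_N^{\otimes k})\le(2N)^{r(k+1)/2}$,
$$S_\nu(\mathsf E_N^{\otimes n})\le\sum_{k=0}^n\binom nk w^k(1-w)^{n-k}(2N)^{r(k+1)/2}\le(2N)^{r/2}(1+\epsilon r)^n .$$
Therefore $H_\nu^\infty(\mathsf E_N)\le\epsilon$. ∎

## Appendix D: Proof of Theorem 4

**(Converse part).** Choose $\sqrt\pi$ to be a nonnegative unit top eigenvector of $|G|$. Then (5) gives $H^\infty_{1/2}(\mathsf F)\ge\log\|G\|_{\rm abs}$.

**(Direct part).** Fix any prior. Let $N$ be the number of states, and put
$$p:=1/100,\qquad R:=(G-I)/p,\qquad a:=\|R\|_{\rm abs}.$$
Then $R$ is a Hermitian contraction with zero diagonal, and $\|G\|_{\rm abs}=1+pa$. We show that
$$S_{1/2}(\mathsf F^{\otimes n})\le C'(1+pa)^n, \tag{14}$$
where $C'$ does not depend on $n$.

*Case $pa\le1$.* We use the standard decomposition of a scaled diagonally dominant matrix [23]. Taking a Perron vector on each connected component of $|R|$ gives a strictly positive vector $w$ with $p|R|w\le w$. For $z<z'$ with $G_{zz'}\ne0$, put
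$$g_{zz'}:=\sqrt{\frac{w_{z'}}{w_z}}\,e_z+\frac{\overline{G_{zz'}}}{|G_{zz'}|}\sqrt{\frac{w_z}{w_{z'}}}\,e_{z'} .$$
The matrix $G-\sum_{z<z'}|G_{zz'}|\,g_{zz'}g_{zz'}^\dagger$ is diagonal and nonnegative, and we decompose it in the standard basis. No cancellation occurs in any entry of the resulting decomposition of $G$. Its cost is therefore
$$\sum_{z,z'}\sqrt{\pi(z)\pi(z')}\,|G_{zz'}|\le1+pa .$$
Separate measurements now give (14).

*Case $pa>1$.* Here $a>100$. Write $\gamma:=\gamma_{\mathsf D^{\otimes n}}$, so that $S_{1/2}(\mathsf F^{\otimes n})=\gamma(G^{\otimes n})$. Decomposing $ZZ^\dagger$ by the columns of $Z$ gives
$$\gamma(ZZ^\dagger)\le\big\||Z|^{\mathsf T}\sqrt\pi^{\otimes n}\big\|^2\le\|Z\|_{\rm abs}^2 . \tag{15}$$
The norm $\|\cdot\|_{\rm abs}$ is submultiplicative under matrix products and multiplicative under tensor products. For a vector $m$ of $n$ nonnegative integers, let $R^m:=R^{m_1}\otimes\dots\otimes R^{m_n}$ and $|m|:=\sum_im_i$.

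**Lemma 5.** There is a constant $C$, depending only on $N$ and $a$, such that $\gamma(I\pm R^m)\le Ca^{|m|}$ for all $n$ and $m$.

*Proof.* Choose an integer $L\ge1$ with $a^L\ge N$, and put $d(m):=\sum_i\min\{m_i,L\}$. The Hilbert–Schmidt norm gives $\|R^k\|_{\rm abs}\le\sqrt N$ for every $k$. Hence $\|R^m\|_{\rm abs}\le a^{d(m)}$.

We prove the following statement by downward induction on $j$: there is a constant $C_j$ such that $\gamma(I\pm R^m)\le C_ja^{d(m)}$ whenever every nonzero $m_i$ is at least $2^j$.

Suppose first that $2^j\ge L$, and let $m$ have $k$ nonzero entries. Then $I\pm R^m\le2I$, and this matrix acts as the identity outside $k$ factors. Applying (8) on those factors gives $\gamma(I\pm R^m)\le2N^k\le2a^{d(m)}$.

For smaller $j$, write $m=m'+m''$ with disjoint supports and
$$d(m'),\,d(m'')\le\frac{d(m)+L}{2}.$$
A greedy split achieves this, since each coordinate contributes at most $L$. Apply (13) with $Z_1=R^{m'}$ and $Z_2=R^{m''}$.

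By (15), the term $\frac12(Z_1\pm Z_2)^2$ costs at most $2a^{d(m)+L}$. The other two terms involve $2m'$ and $2m''$. Their nonzero entries are at least $2^{j+1}$, and $d(2m'),d(2m'')\le d(m)+L$. Thus $C_j:=(2+C_{j+1})a^L$ suffices. The case $j=0$ proves the lemma. ∎

Next we write $G^{\otimes n}$ as the square of a polynomial of low degree, plus terms covered by Lemma 5. Consider the Banach algebra of real power series in commuting variables $x_1,\dots,x_n$, with norm
$$\Big\|\sum_mc_mx^m\Big\|_*:=\sum_m|c_m|\,e^{|m|}.$$
Let $F:=\prod_i(1+px_i)$ and $B:=(1-ep)^{-n}$. Then $\|F^{-1}\|_*=B$. Since $\big|\binom{1/2}k\big|\le\big|\binom{-1/2}k\big|$, we also have $\|F^{1/2}\|_*\le\sqrt B$. Because $\sum_k\big|\binom{1/2}k\big|=2$, the series
$$Q:=F^{1/2}\sum_{k\ge0}\binom{1/2}k\big(-B^{-1}F^{-1}\big)^k$$
converges absolutely. It satisfies $Q^2=F-B^{-1}$ and $\|Q\|_*\le2\sqrt B$.

Put $K:=\lceil6pn\rceil+2$. Since $-2\log(1-ep)\le6p$, we have $e^K\ge4B^2$. Let $P$ be the part of $Q$ of total degree at most $K$. Then
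$$F-B^{-1}-P^2=Q^2-P^2=\sum_{|m|>K}c_mx^m$$
is a polynomial. As $\|Q\|_*=\|P\|_*+\|Q-P\|_*$, its norm is at most $\|Q\|_*^2\le4B$. Hence
$$\kappa:=\sum_m|c_m|\le4Be^{-K}\le B^{-1}.$$

Substitute for $x_i$ the matrix $R$ acting on the $i$-th factor. This gives
$$G^{\otimes n}=P(R)^2+\sum_m|c_m|\big(I+\operatorname{sgn}(c_m)R^m\big)+(B^{-1}-\kappa)I, \tag{16}$$
in which every term is positive semidefinite. Their costs are bounded as follows.

- Since $\|P(R)\|_{\rm abs}\le\|P\|_*(a/e)^K\le a^K$, the first term costs at most $a^{2K}$ by (15).
- By Lemma 5 and $\kappa\le1$, the terms with $|m|\le2K$ cost at most $Ca^{2K}$ in total.
- For $|m|>2K$, only $F$ contributes to $c_m$. Thus $c_m=p^{|m|}$ if $m\in\{0,1\}^n$, and $c_m=0$ otherwise. By Lemma 5, these terms cost at most $C(1+pa)^n$ in total.
- The last term costs at most one.

Finally, $2K\le12pn+6$, and $pa>1$ implies
$$a^{12p}=100^{0.12}(pa)^{0.12}\le2\sqrt{pa}\le1+pa .$$
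Therefore $a^{2K}\le a^6(1+pa)^n$. Summing the four bounds proves (14), and hence the theorem. ∎
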